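# Minimax Error for the Distribution Function of a Conditional Expectation: Countable Conditioning Spaces with Known Decay Rates

Claude

*Autonomous unpublished manuscript*

We determine how accurately $\mathbb P(\mathbb E(X|Z)\le x)$ can be computed from $c$ conditional samples when $Z$ is discrete. The simulationist knows the mass function of $Z$ and a positive lower bound on the large deviations rate of each outcome. Lee and Glynn optimized fixed sampling plans for finitely many outcomes. We allow countably many outcomes, arbitrary rates, and all sequential procedures. The minimax mean square error is the value of their allocation problem for the least favorable merging of outcomes into blocks. This holds up to a relative change $\delta$ in the budget and a factor of order $1/\delta$ in the error, with absolute constants. In particular, sequential sampling cannot improve their exponent in the worst case. For Gaussian outcomes with known variances and bounded rates, it can save at most a factor of four in the budget. The full factor is attained asymptotically when there are infinitely many outcomes whose rates are also bounded away from zero. For $K$ Gaussian outcomes with a common rate, the factor is exactly $4K^2/(K+1)^2$.

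Categories and Subject Descriptors: G.3 [**Mathematics of Computing**]: Probability and Statistics

Additional Key Words and Phrases: Nested simulation, minimax lower bounds, large deviations, multilevel Monte Carlo

## 1. INTRODUCTION

Consider a real random variable $X$ and a random element $Z$ with mass function $p>0$ on a finite or countably infinite set $S$. The quantity to be computed is

$$\alpha=\mathbb P(\mathbb E(X|Z)\le x)=\sum_{z\in S}p(z)\chi(z),\qquad \chi(z)=I(\mathbb E(X|Z=z)\le x).$$

Such probabilities arise as portfolio loss probabilities, and as the chance that a system with uncertain demand meets a service target. The difficulty is that each $\chi(z)$ must be inferred from draws of $X$ given $Z=z$.

The mean of $m$ such draws falls on the wrong side of $x$ with probability at most $e^{-m\eta(z)}$, where $\eta(z)$ is a large deviations rate. For finite $S$ and known $p$ and $\eta$, Lee and Glynn [2003] choose sample sizes that minimize, apart from prefactors,

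$$Q(m)=\sum_z p(z)^2e^{-m(z)\eta(z)}\quad\text{subject to}\quad\sum_z m(z)\le c. \tag{1}$$

Their Theorem 3.1 shows that the best fixed plan has mean square error (MSE) $e^{-\tau^*c+o(c)}$, where $\tau^*=(\sum_z 1/\eta(z))^{-1}$. It does not say whether other procedures can do better, and it does not cover infinite $S$. Their list of unresolved issues includes infinite spaces on which $\inf\eta=0$, or on which the slowest rates are not separated from the rest.

We settle the minimax problem for every known pair $(p,\eta)$. Call a nonempty finite set $B\subseteq S$ a *block*, and put $p(B)=\sum_{z\in B}p(z)$ and $\eta(B)=\max_{z\in B}\eta(z)$. Define

$$V(c)=\sup_{\mathcal B}\ \min_m\ \sum_{B\in\mathcal B}p(B)^2e^{-m(B)\eta(B)}. \tag{2}$$

The supremum is over finite families of disjoint blocks. The minimum is over nonnegative integers $m(B)$ with sum at most $c$. Let $R(c)$ be the minimax MSE over all conditional distributions with rates at least $\eta(\cdot)$. Theorem 2.3 states that, for an absolute constant $C$ and all integers $1\le d\le c$,

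$$R(c)\ge\frac{d}{4c}V(c+d),\qquad R(c+d)\le C\frac cd\,V(c).$$

The lower bound covers all sequential procedures. The upper bound is achieved by a randomized plan whose sample sizes do not depend on the data. The theorem yields exact constants in exponential and stretched exponential rates, and exact orders for polynomial ones. We also quantify the further gain available when the outcomes are known to be Gaussian.

The closest earlier results concern finitely many outcomes. Szechtman and Yücesan [2008] study the corresponding fixed allocations for feasibility determination, and Locatelli et al. [2016] study sequential rules under the name of thresholding bandits. Ouhamma et al. [2021], building on Tao et al. [2019], bound the weighted number of misclassified Gaussian outcomes from below by an expression like (1) with $4\eta$ in place of $\eta$. Their algorithms, which do not need the rates, are guaranteed the exponent $\tau^*/4$. They also give evidence that sequential sampling can beat fixed plans. Our Gaussian lower bound adapts theirs to blocks and squared error. What is new there is that the factor four is attainable, and the exact factor for $K$ identical outcomes. For the latter problem, the general converse of Nitinawarat et al. [2013] bounds the exponent only by $\eta$.

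In nested simulation, Gordy and Juneja [2010], Broadie et al. [2011], and Giles and Haji-Ali [2019] analyze particular estimators when the conditional expectation has a continuous distribution. Rainforth et al. [2018] obtain MSE $O(1/c)$ for finite $S$ and Lipschitz functions. Our estimator combines two known devices: treating a main part separately and applying Monte Carlo to the remainder [Bakhvalov 1959], and multilevel sampling [Giles 2008]. To our knowledge, the characterization (2) is new.

Section 2 proves the characterization and derives consequences for exponential rates, unknown mass functions, and heavy tails. Section 3 treats Gaussian outcomes. Section 4 works out examples, and Section 5 lists what remains open.

## 2. ESTIMATION WHEN ONLY THE DECAY RATES ARE KNOWN

By translation, take $x=0$. Write $F_z$ for the conditional distribution of $X$ given $Z=z$, and $\mu(z)$ for its mean. The numbers $\eta(z)\in(0,\infty)$ are given, and we assume:

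**H1.** For every $z$, the mean $\mu(z)$ is finite and nonzero, and $\inf_\theta\int e^{\theta y}F_z(dy)\le e^{-\eta(z)}$.

If $\bar X_m(z)$ is the mean of $m$ draws from $F_z$, Chernoff's inequality gives

$$\mathbb P\big(I(\bar X_m(z)\le0)\ne\chi(z)\big)\le e^{-m\eta(z)}. \tag{3}$$

A *procedure with budget $c$* makes at most $c$ draws and returns an estimate of $\alpha$. It may choose the outcome for each draw using $p$, $\eta$, $c$, all earlier observations, and auxiliary randomization. Only draws from the $F_z$ are charged to the budget. The minimax error $R(c)$ is the infimum, over procedures, of the supremum of the MSE over all $(F_z)$ satisfying H1. Throughout, $C$ denotes an absolute constant that may change from line to line.

We begin with the lower bound. The idea is that a positive mean may be betrayed only by an occasional large observation, so that a run of negative observations must be long before it is convincing.

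**PROPOSITION 2.1.** *For all positive integers $c$ and $d$,*

$$R(c)\ge\frac{cd}{(c+d)^2}V(c+d).$$

*This remains true if each $F_z$ is required to be bounded and continuous, to charge both sides of zero, and to have rate exactly $\eta(z)$.*

Such distributions satisfy assumptions A1–A4 of Lee and Glynn [2003].

PROOF. For $\varepsilon>0$ and $r\in[0,1]$, let

$$G_r=r\,\mathrm{Unif}(-2\varepsilon,-\varepsilon)+(1-r)\,\mathrm{Unif}(1,2),\qquad g(r)=\inf_\theta\int e^{\theta y}G_r(dy).$$

The function $g$ is concave and upper semicontinuous, hence continuous. It vanishes at $0$ and $1$. It equals one at $r_0=1/(1+\varepsilon)$, where $G_r$ has mean zero. Thus $g(r)=e^{-\eta(z)}$ has solutions $0<r^+(z)<r_0<r^-(z)<1$, which give a positive and a negative mean, respectively.

For $r<r_0$, the infimum may be restricted to $\theta\le0$. Taking $\theta=-\varepsilon^{-1/2}$ for an upper bound, we find

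$$r\le g(r)\le re^{2\sqrt\varepsilon}+e^{-1/\sqrt\varepsilon}.$$

Consequently $r^+(z)\to e^{-\eta(z)}$ and $r^-(z)\to1$ as $\varepsilon\to0$.

Fix a family $\mathcal B$ and put $\delta=d/(c+d)$. Independently declare each block positive with probability $\delta$, and negative otherwise. Give its members the distributions $G_{r^+(z)}$ or $G_{r^-(z)}$ accordingly. Outcomes outside the blocks receive $G_{r^+(z)}$.

Only the signs of the draws carry information. Since estimates may be confined to $[0,1]$, changing each sign probability by at most $s$ changes the Bayes risk by at most $cs$. The blocks contain finitely many outcomes, so we may let $\varepsilon\to0$. Hence $R(c)$ is at least the Bayes risk of the following *limiting experiment*. A negative block produces only negative draws. An outcome $z$ in a positive block produces a negative draw with probability $e^{-\eta(z)}$.

In this experiment, let $N_B$ be the number of draws from $B$, and let $\pi_B$ be the final posterior probability that $B$ is positive. Under any sampling rule the likelihood factors over blocks, so their signs are independent given the data. The risk is therefore at least

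$$\sum_{B\in\mathcal B}p(B)^2\,\mathbb E[\pi_B(1-\pi_B)]. \tag{4}$$

If $B$ is negative, all its draws are negative, and Bayes' rule gives $\pi_B\ge\delta e^{-N_B\eta(B)}$. Thus

$$\mathbb E[\pi_B(1-\pi_B)]=\mathbb E[\pi_B;B\text{ negative}]\ge\delta(1-\delta)\,\mathbb E[e^{-N_B\eta(B)}\mid B\text{ negative}].$$

Let $f_B$ be the convex function that linearly interpolates $n\mapsto e^{-n\eta(B)}$ between integers. By Jensen's inequality, the last expectation is at least $f_B(\bar m_B)$, where $\bar m_B=\mathbb E[N_B\mid B\text{ negative}]$. Moreover, $\sum_B\bar m_B\le c/(1-\delta)=c+d$.

Under this constraint, $\sum_Bp(B)^2f_B(\bar m_B)$ is minimized at an integer point, obtained by selecting the $c+d$ steepest unit segments. Taking the supremum over $\mathcal B$ completes the proof. □

To match this bound, we must deal with outcomes that a fixed plan never visits, and with the accumulated bias of those it does visit. A *plan of size $c$* is a nonnegative integer function $m$ on $S$ with $\sum_zm(z)\le c$. Suppose that we have preliminary decisions $Y(z)\in\{0,1\}$ with

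$$\mathbb P(Y(z)\ne\chi(z))\le e^{-m(z)\eta(z)},\qquad z\in S. \tag{5}$$

We set $Y(z)=0$ when $m(z)=0$. By (3), sample means supply such decisions at cost $c$. The following algorithm corrects them using $d$ further draws.

**Algorithm 2.1**

*Step 0. Initialization.* If $d<4$, return $\sum_zp(z)Y(z)$. Otherwise choose $J$ with $2^J\le d/4<2^{J+1}$. Put $k_{-1}=0$, and $k_j=2^j$ for $j\ge0$.

*Step 1. Determine the weights.* For $0\le j\le J$, set

$$w_j(z)=p(z)e^{-\eta(z)\max\{m(z),k_{j-1}\}/2}\,I(k_j>m(z)),\qquad s_j=\sum_zw_j(z).$$

Put $\Sigma=\sum_{j=0}^J2^{j/2}s_j$. Omit levels with $s_j=0$, and for the others put $n_j=\lceil d\,s_j2^{-j/2}/(2\Sigma)\rceil$.

*Step 2. Generate the corrections.* At level $j$, repeat the following independently $n_j$ times. Select $z$ with probability $w_j(z)/s_j$ and make $k_j$ fresh draws from $F_z$. For $i=j-1$ and $i=j$, let $Y_i(z)$ equal $Y(z)$ if $k_i\le m(z)$, and $I(\bar X_{k_i}(z)\le0)$ otherwise. Record

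$$s_j\,p(z)\,\big(Y_j(z)-Y_{j-1}(z)\big)/w_j(z).$$

*Step 3. Form the estimate.* Add the average recorded value of each level to $\sum_zp(z)Y(z)$.

To describe the error, put $t(z)=\max\{1,1/\eta(z)\}$ and

$$W(m,d)=\sum_zp(z)e^{-m(z)\eta(z)/2}\min\left\{1,\sqrt{\frac{m(z)+t(z)}d}\right\}.$$

**PROPOSITION 2.2.** *Assume H1 and (5). For every integer $d\ge1$, Algorithm 2.1 makes at most $d$ draws and has MSE at most $C\,W(m,d)^2$.*

PROOF. If $d<4$, Minkowski's inequality bounds the root MSE by $\sum_zp(z)e^{-m(z)\eta(z)/2}\le2W(m,d)$. Suppose that $d\ge4$. The number of draws is $\sum_jn_j2^j\le d/2+2^{J+1}\le d$.

By (3) and (5), $Y_j(z)$ is wrong with probability at most $e^{-\eta(z)\max\{m(z),k_j\}}$. Also, $Y_j(z)=Y_{j-1}(z)$ when $k_j\le m(z)$. Hence

$$p(z)^2\,\mathbb E(Y_j(z)-Y_{j-1}(z))^2\le2w_j(z)^2,$$

and a value recorded at level $j$ has second moment at most $2s_j^2$. Given the preliminary decisions $Y$, the recorded values are independent. The expected conditional variance of the estimate is therefore at most $\sum_j2s_j^2/n_j\le4\Sigma^2/d$.

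The conditional mean telescopes to $\sum_zp(z)\mathbb E[Y_J(z)|Y]$. By Minkowski's inequality, its $L^2$ distance from $\alpha$ is at most

$$b=\sum_zp(z)e^{-\eta(z)\max\{m(z),k_J\}/2}.$$

Fix $z$ and suppress it from the notation. We claim that

$$\sum_{j=0}^{J+1}2^{j/2}e^{-\eta(k_{j-1}-m)_+/2}\le C\min\{\sqrt d,\sqrt{m+t}\}. \tag{6}$$

A geometric sum gives the bound $C\sqrt d$. It also bounds the total of the terms with $2^j\le4(m+t)$ by $C\sqrt{m+t}$. For the other terms, $k_{j-1}-m\ge2^j/4$ and $\eta\ge1/(m+t)$. Each is thus at most $8(m+t)2^{-j/2}$, and their sum is at most $C\sqrt{m+t}$.

Multiply (6) by $p(z)e^{-m(z)\eta(z)/2}$ and sum over $z$. The terms with $j\le J$ contribute at least $\Sigma$, and the last term contributes at least $b\sqrt d/2$. Both $\Sigma/\sqrt d$ and $b$ are therefore at most $CW(m,d)$. □

Let $U(c)$ be the infimum of $W(m,c)^2$ over plans of size $c$. It remains to show that whenever this error bound is large, some family of blocks forces every procedure to be inaccurate. Lemma 1 in the Appendix constructs such a family, and we obtain our main result.

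**THEOREM 2.3.** *Assume H1. For every $S$, $p$, and $\eta$, and all integers $1\le d\le c$,*

$$R(c)\ge\frac d{4c}V(c+d),\qquad R(c+d)\le C\frac cd\,U(c),\qquad U(c)\le C\,V(c).$$

*The upper bound on $R$ is achieved by a procedure whose random sample sizes are independent of the observations.*

PROOF. The first inequality follows from Proposition 2.1. For the second, apply Proposition 2.2 to sample-mean decisions under a nearly optimal plan, and use $W(m,d)^2\le(c/d)W(m,c)^2$.

For the third, choose a finite $S_0\subseteq S$ with $\sum_{z\notin S_0}p(z)^2\le V(c)$. Applying (2) to the singletons of $S_0$ gives a plan of size $c$ with

$$Q(m)\le2V(c). \tag{7}$$

Lemma 1 states that $W(m,c)^2\le C(Q(m)+V(c))$, which finishes the proof. □

Either $U$ or $V$ can thus be used to calculate the minimax rate. We first extend the exponent $\tau^*$ to all procedures and to infinite spaces. List the outcomes $z_1,z_2,\ldots$ in order of decreasing probability.

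**COROLLARY 2.4.** *Assume H1. Suppose that $j^{-1}\log(1/p(z_j))\to\kappa\in[0,\infty]$, or that $S$ is finite, in which case put $\kappa=\infty$. Then, with $1/0=\infty$ and $1/\infty=0$,*

$$\lim_{c\to\infty}-\frac1c\log R(c)=\left(\sum_z\frac1{\eta(z)}+\frac1{2\kappa}\right)^{-1}.$$

PROOF. Call the right-hand side $\tau$. For $h>0$, put

$$m_h(z)=\left\lceil\frac{(h+2\log p(z))_+}{\eta(z)}\right\rceil,\qquad c_h=\sum_zm_h(z).$$

The number $n_h$ of nonzero terms satisfies $n_h/h\to1/(2\kappa)$. For each finite $k\le|S|$,

$$\sum_{j\le k}\frac{h+2\log p(z_j)}{\eta(z_j)}+n_h-k\le c_h\le h\sum_z\frac1{\eta(z)}+n_h,$$

so $c_h/h\to1/\tau$. An allocation of fewer than $c_h$ draws leaves some $z$ with $p(z)^2e^{-m(z)\eta(z)}>e^{-h}$. Using singleton blocks and $d=1$, we get

$$4cR(c)\ge V(c+1)\ge e^{-h}\qquad\text{if }c+1<c_h. \tag{8}$$

Hence the exponent is at most $\tau$.

If $\tau>0$, then $\kappa>0$, so $\sum_zp(z)^s<\infty$ for all $s\in(0,1)$. The uncorrected estimator with plan $m_h$ has root MSE at most

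$$\sum_z\min\{p(z),e^{-h/2}\}\le e^{-(1-s)h/2}\sum_zp(z)^s.$$

Thus, whenever $\kappa>0$,

$$R(c_h)\le e^{-h+o(h)}, \tag{9}$$

and the exponent is at least $\tau$. □

The upper bound also carries over to an unknown mass function.

**COROLLARY 2.5.** *Assume H1, with $\eta$ known and $p$ unknown. Using $c$ draws of $Z$ and $2c$ conditional draws, one can achieve MSE at most $C(U(c)+1/c)$. This is $O(1/c)$ if $\mathbb E\,\eta(Z)^{-1/2}<\infty$.*

PROOF. Replace $p$ by the empirical mass function $\hat p$, and write $\widehat W$ for the resulting $W$. Use the plan of size $c$ that minimizes $\widehat W(m,c)$, followed by Algorithm 2.1 with $d=c$.

For any fixed plan, $\widehat W(m,c)$ is an average of $c$ independent variables in $[0,1]$ with mean $W(m,c)$. Hence $\mathbb E\min_m\widehat W(m,c)^2\le U(c)+1/c$. The target $\sum_z\hat p(z)\chi(z)$ has mean $\alpha$ and variance at most $1/c$, so Proposition 2.2 gives the first claim. The plan $m=0$ gives $U(c)\le(\mathbb E\sqrt{t(Z)})^2/c$, and hence the second. □

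Thus, when the rates are known, the logarithm in the error $(\log c)/c$ of Lee and Glynn's Theorems 2.2 and 3.2 can be removed.

Heavy tails can be handled when a variance bound is known. We use a logarithmic transformation in the manner of Catoni [2012], and two-point distributions in the manner of Devroye et al. [2016].

**H2.** For known positive $\sigma(z)$ and $\Delta(z)$, the variance of $F_z$ is at most $\sigma(z)^2$, and $|\mu(z)|\ge\Delta(z)\sigma(z)$.

**COROLLARY 2.6.** *Let $R_{\rm var}$ be the minimax MSE under H2. Compute $R$ and $V$ with $\eta(z)=\frac12\log(1+\Delta(z)^2)$. Then $\frac14V(16c)\le R_{\rm var}(c)\le R(c)$.*

PROOF. Fix $z$ and scale so that $\sigma=1$. Put $s=\Delta/\sqrt{1+\Delta^2}$ and $X'=\operatorname{arsinh}(sX)$. If $\mu\ge\Delta$, then

$$\mathbb Ee^{-X'}=\mathbb E\big[\sqrt{1+s^2X^2}-sX\big]\le\sqrt{1+s^2(1+\mu^2)}-s\mu\le(1+\Delta^2)^{-1/2},$$

because the third expression decreases in $\mu$. Jensen's inequality then gives $\mathbb EX'>0$. The case $\mu\le-\Delta$ is symmetric. So $X'$ satisfies H1 with the same $\chi$, which proves the upper bound.

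For the lower bound, let a negative outcome equal $-\Delta$ surely. Let a positive outcome equal $-\Delta$ with probability $1/(1+4\Delta^2)$, and $\Delta+1/(2\Delta)$ otherwise. Its mean is $\Delta$ and its variance is one. This is the limiting experiment of Proposition 2.1 with rate $\log(1+4\Delta^2)\le8\eta$. Take $d=c$ there, and multiply each allocation by eight. □

## 3. ESTIMATION WITH GAUSSIAN OUTCOMES

The distributions in Proposition 2.1 are highly skewed, so additional knowledge of the $F_z$ may help. We now measure that gain for Gaussian outcomes with known variances, which we scale to one.

**H3.** $F_z=\mathrm N(\mu(z),1)$, where $|\mu(z)|\ge\Delta(z)=\sqrt{2\eta(z)}$, and $\bar\eta=\sup_z\eta(z)<\infty$.

Let $R_G(c)$ be the minimax MSE under H3. Since H3 implies H1, we have $R_G(c)\le R(c)$. Write $L_z(n)$ for $2\Delta(z)$ times the sum of the first $n$ draws at $z$. This is the log likelihood ratio of mean $\Delta(z)$ against mean $-\Delta(z)$. If $\mu(z)\ge\Delta(z)$, then

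$$\mathbb Ee^{-sL_z(n)}\le e^{-4s(1-s)\eta(z)n},\qquad 0\le s\le1. \tag{10}$$

Finally, let $\eta_c=\min\{\eta(z):p(z)^2>V(c)/c\}$, with $\min\emptyset=\infty$. This is the slowest rate among the outcomes that matter individually at budget $c$.

**THEOREM 3.1.** *Assume H3. For every integer $c\ge1$,*

$$R_G(c)\ge\tfrac14e^{-1-\bar\eta}\,V(4c). \tag{11}$$

*For each $\delta\in(0,1)$, there are positive constants $C_\delta$ and $b_\delta$, depending only on $\delta$ and $\bar\eta$, such that*

$$R_G\big(\lceil(1+\delta)c/4\rceil\big)\le C_\delta V(c)+e^{-b_\delta c\eta_c}. \tag{12}$$

*The last term is $o(V(c))$ if $c\eta_c/\log(1/V(c))\to\infty$. This holds, in particular, if $S$ is infinite and $\inf\eta>0$.*

PROOF. Give the blocks of a family $\mathcal B$ independent fair signs, and give each member the mean $\pm\Delta(z)$ accordingly. Fix the other means. The bound (4) still applies.

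Let $\Lambda_B$ be the final log likelihood ratio of the true sign of $B$ against the opposite sign. Then $\mathbb E\Lambda_B\le4\eta(B)\mathbb EN_B$ and $\mathbb Ee^{-\Lambda_B}=1$. Since $y_+\le y+e^{-y}$, Jensen's inequality gives

$$\mathbb E[\pi_B(1-\pi_B)]=\tfrac12\mathbb E\frac1{1+e^{\Lambda_B}}\ge\tfrac14e^{-\mathbb E(\Lambda_B)_+}\ge\tfrac14e^{-1-4\eta(B)\mathbb EN_B}.$$

The allocation $m(B)=\lfloor4\mathbb EN_B\rfloor$ now yields (11).

For (12), we obtain the preliminary decisions from sequential probability ratio tests [Wald 1947]. Define $a$ by $1/(1-a)=1+\delta/4$, and put

$$y=a(1-a)\delta/4,\qquad u=\max\{4/y,\,16\bar\eta/\delta\}.$$

Start with a plan satisfying (7). Reset $m(z)$ to zero if $m(z)\eta(z)<u$ or $p(z)^2\le V(c)/c$. At most $c$ entries change, so the new plan has $Q(m)\le(2e^u+1)V(c)$. On its support $A$,

$$\eta(z)\ge\eta_c,\qquad\sum_{z\in A}\frac1{\eta(z)}\le\frac cu,\qquad|A|\le\frac{\bar\eta c}u\le\frac{\delta c}{16}.$$

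For $z\in A$, sample until the first time $T_z$ at which $|L_z|\ge m(z)\eta(z)$, and decide by the sign of $L_z$. By symmetry, suppose that $\mu(z)>0$. By (10), $e^{-L_z}$ is a supermartingale, and its maximal inequality gives (5). Also by (10),

$$\mathbb P(T_z>n)\le\exp\{a\,m(z)\eta(z)-4a(1-a)\eta(z)n\}.$$

The independent variables $T_z$ are therefore stochastically bounded by

$$1+\frac{m(z)}{4(1-a)}+\frac{E_z}{4a(1-a)\eta(z)},$$

where the $E_z$ are independent standard exponentials. Using $(1-s)^{-1}\le e^{2s}$ for $0\le s\le1/2$, and Markov's inequality with parameter $\eta_c/2$, we have

$$\mathbb P\Big(\sum_{z\in A}E_z/\eta(z)>yc\Big)\le\exp\{\eta_cc/u-\eta_cyc/2\}\le e^{-yc\eta_c/4}.$$

Except with this probability, the tests use at most $(1+3\delta/4)c/4$ draws. If they require more, abandon them and return zero, at a squared error of at most one. Otherwise apply Algorithm 2.1 with

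$$d=\lceil(1+\delta)c/4\rceil-\lfloor(1+3\delta/4)c/4\rfloor\in[\delta c/16,\,c].$$

Proposition 2.2 and Lemma 1 bound the MSE of the version that never abandons the tests by $C(c/d)(Q(m)+V(c))\le C_\delta V(c)$. This proves (12).

The stated condition makes the last term $o(V(c))$, because $V(c)\to0$. Indeed, $R(c)\to0$ by sampling a finite set of mass close to one, and $V(2c)\le4R(c)$. Finally, if $S$ is infinite, then $k$ singleton blocks give $V(c)\ge p(z_k)^2e^{-\bar\eta c/k}$ for every $k$. Hence $\log(1/V(c))=o(c)$, and the condition holds when $\inf\eta>0$. □

The factor four requires many outcomes, so that an unusually long test at one of them can be absorbed by the rest. The next result gives the exact gain when there are only $K$. Its lower bound is a two-stage argument of the kind used in feedback coding by Berlekamp [1964].

**THEOREM 3.2.** *Assume H3, with $|S|=K<\infty$ and $\eta(z)=\eta$ for all $z$. Then*

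$$\lim_{c\to\infty}-\frac1c\log R_G(c)=\frac{4K\eta}{(K+1)^2}=\frac{4K^2}{(K+1)^2}\,\tau^*.$$

*The exponent is attained by always sampling an outcome with the smallest current $|L_z|$, and classifying each outcome by the final sign of $L_z$.*

PROOF. Put $a=1/(K+1)$, $b=1-a$, and $\lambda=4\eta ab$.

We first analyze the stated rule, breaking ties by index. By symmetry, all means may be taken positive. Let $N_z$ be the final sample sizes. Let $h$ be the largest value of $\min_z|L_z|$ seen just before any of the $c$ draws. Considering the last draw at $z$ shows that

$$-aL_z((N_z-1)_+)\ge-ah. \tag{13}$$

Suppose that outcome $i$ is misclassified, so that $L_i(N_i)\le0$. There is a first $n\le N_i$ with $|L_i(n)|\ge h$. If $L_i(n)\ge h$, then

$$-aL_i((n-1)_+)-b\big(L_i(N_i)-L_i(n)\big)\ge(b-a)h.$$

If $L_i(n)\le-h$, then

$$-bL_i(n)-a\big(L_i(N_i)-L_i(n)\big)\ge(b-a)h.$$

Add (13) for all $z\ne i$, and note that $b-a=(K-1)a$. We conclude that a sum of at least $c-K$ distinct increments of the $L_z$, each with coefficient $-a$ or $-b$, is nonnegative. By (10), any fixed such sum is nonnegative with probability at most $e^{-\lambda(c-K)}$. There are at most $2K(c+1)^{K+1}$ choices of the case, $i$, $n$, and $(N_z)$. The MSE is therefore at most $e^{-\lambda c+o(c)}$.

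Now take any procedure, which we may assume makes all $c$ draws. Let $\mathbb P$ give every outcome the mean $\Delta$. Comparing $\mathbb P$ with the model in which only outcome $i$ has mean $-\Delta$ shows that the worst-case MSE is at least $p(i)^2e_i/4$, where

$$e_i=\mathbb E\min\{1,e^{-L_i(N_i)}\}.$$

Put $r=\lceil ac\rceil$, $n=c-r$, and $\ell=4\eta(b-a)$. After $n$ draws in total, $\sum_zL_z$ has distribution $\mathrm N(4\eta n,8\eta n)$, whatever the sampling rule. It is at most $n\ell$ with probability $e^{-4\eta a^2n+o(c)}$. On this event some $i$ has $L_i\le n\ell/K\le r\ell$.

At most $r$ further draws are made at $i$. The process $\min\{1,e^{-L_i}\}$ is a supermartingale, so its expectation can only decrease if we supply extra draws to bring that number to exactly $r$. Those $r$ increments sum to at most $-r\ell$ with probability $e^{-4\eta b^2r+o(c)}$. Therefore

$$\sum_ie_i\ge e^{-4\eta(a^2b+b^2a)c+o(c)}=e^{-\lambda c+o(c)},$$

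uniformly over procedures. □

## 4. EXAMPLES

Each example below violates assumption A5 of Lee and Glynn [2003], which requires the slowest rate to be attained on a nonempty finite set. We write $f\asymp g$ when $f/g$ is bounded away from zero and infinity.

*Example 4.1.* Let $p(z_j)\asymp j^{-\beta}$ and $\eta(z_j)\asymp j^{-\gamma}$, where $\beta>1$ and $\gamma\ge0$. Then, as $c\to\infty$,

$$R(c)\asymp R_G(c)\asymp\begin{cases}c^{-(2\beta-1)/(1+\gamma)},&\gamma<2\beta-2,\\ c^{-1}(\log c)^2,&\gamma=2\beta-2,\\ c^{-(2\beta-2)/\gamma},&\gamma>2\beta-2.\end{cases}$$

To verify this, put $T(n)=\sum_{j>n}j^{-\beta}\min\{1,\sqrt{j^\gamma/c}\}$. When $n\asymp c^{1/(1+\gamma)}$, summation shows that $T(n)^2$ has the displayed order.

Take $n$ to be a small multiple of $c^{1/(1+\gamma)}$, and put $m(z_j)=\lfloor2\beta\log(n/j)/\eta(z_j)\rfloor$ for $j\le n$, with $m=0$ elsewhere. This is a plan of size $c$, and $p(z_j)e^{-m(z_j)\eta(z_j)/2}=O(n^{-\beta})$ for $j\le n$. By the Cauchy–Schwarz inequality,

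$$W(m,c)=O(n^{1/2-\beta}+T(n))=O(T(n)).$$

Conversely, let $n'$ be a large multiple of $c^{1/(1+\gamma)}$. For any plan of size $c$ and any $k\ge n'$, at least half of the indices in $(k,2k]$ have $m(z_j)\eta(z_j)<1$. So $W(m,c)$ is at least a constant times $T(n')$. This determines the order of $U(c)$, and Theorem 2.3 and (11) give the claim.

Both merging and randomization matter here. With singleton blocks only, (2) would be $O(n^{1-2\beta})$, which is too small when $\gamma\ge2\beta-2$. A plan with nonrandom sample sizes leaves mass of order at least $c^{1-\beta}$ unvisited, so its worst-case MSE is at least of order $c^{2-2\beta}$. When $\gamma=0$, this exceeds the optimum by a factor of order $c$.

*Example 4.2.* Let $Z$ be Poisson with a fixed mean, as Lee and Glynn suggest for a number of subscribers, and let $\eta(z)=\eta$. Since $\log(1/p(z_j))\sim j\log j$, we have $c_h\sim h^2/(4\eta\log h)$. Relations (8) and (9) and Theorem 3.1 give

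$$\log R(c)\sim-\sqrt{2\eta c\log c},\qquad\log R_G(c)\sim-2\sqrt{2\eta c\log c}.$$

On the logarithmic scale, knowing that the outcomes are Gaussian squares the attainable error.

*Example 4.3.* Let $p(z_j)\asymp e^{-\kappa j}$ and $\eta(z_j)=j^{-\gamma}$, with $\kappa,\gamma>0$, so that $\inf\eta=0$. Here $c_h\sim h^{2+\gamma}/D$, where $D=(1+\gamma)(2+\gamma)(2\kappa)^{1+\gamma}$. By (8) and (9),

$$\log R(c)\sim\log V(c)\sim-(Dc)^{1/(2+\gamma)}.$$

Moreover, $c\eta_c/\log(1/V(c))\asymp c^{1/(2+\gamma)}$. Theorem 3.1 therefore gives $\log R_G(c)\sim-(4Dc)^{1/(2+\gamma)}$.

## 5. CONCLUDING REMARKS

With known masses and rates, the allocation problem (1) governs every procedure on every discrete conditioning space, once outcomes are allowed to merge. Three questions remain.

*Issue 1.* Our procedures use known lower bounds on the rates. Results for related selection problems [Degenne 2023; Goldberger 2026; Li and Wan 2026] show that learning an optimal allocation can cost part or all of the exponent. We have not determined that cost on a countable space.

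*Issue 2.* The worst case in $R(c)$ is taken separately for each budget, and the distributions in Proposition 2.1 vary with $c$. Faster convergence at a fixed model is not excluded, as Section 3 illustrates.

*Issue 3.* For finitely many Gaussian outcomes with unequal rates, our bounds place the best exponent between $\tau^*$ and $4\tau^*$. We have identified it only when the rates are equal.

## APPENDIX

**LEMMA 1.** *For every integer $c\ge1$ and every plan $m$ of size $c$,*

$$W(m,c)^2\le C\big(Q(m)+V(c)\big).$$

PROOF. We use twice the fact that a nonnegative integer $n<t(z)$ satisfies $n\eta(z)<1$.

By the Cauchy–Schwarz inequality, the outcomes with $m(z)\ge t(z)$ contribute at most

$$\sum_zp(z)e^{-m(z)\eta(z)/2}\sqrt{2m(z)/c}\le\sqrt{2Q(m)}$$

to $W(m,c)$. Let $D$ be the set of the other outcomes. Then $\sum_{z\in D}p(z)^2\le eQ(m)$, and $D$ contributes at most $\sqrt2M$, where

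$$M=\sum_{z\in D}p(z)\omega(z),\qquad\omega(z)=\min\{1,\sqrt{t(z)/c}\}.$$

If $M^2\le80eQ(m)$, we are done. Assume the contrary. We show that $M^2\le400eV(c)$.

Split $D$ into the classes $D_j=\{z\in D:2^{-j-1}<\omega(z)\le2^{-j}\}$, $j\ge0$. Only finitely many are nonempty, since $\omega\ge c^{-1/2}$. Put $\varepsilon_j=2^{-j}M/20$. Call $z\in D_j$ *large* if $p(z)>\varepsilon_j$, and *small* otherwise. A large outcome has $\omega(z)\le20p(z)/M$, so the large outcomes contribute at most $20eQ(m)/M\le M/4$ to $M$.

Within $D_j$, repeatedly remove a block of small outcomes with mass in $[\varepsilon_j,2\varepsilon_j]$. This is possible as long as the remaining small outcomes have mass greater than $\varepsilon_j$. Continue until they do not, and let $b_j$ be the resulting finite number of blocks. The leftovers from all classes contribute at most $\sum_j\varepsilon_j2^{-j}=M/15$ to $M$.

The blocks thus contribute at least $M/2$. Hence $\sum_j2b_j\varepsilon_j2^{-j}\ge M/2$, that is,

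$$\sum_jb_j4^{-j}\ge5.$$

Give each block in $D_j$ the weight $4^{-j}$, and consider any allocation $m'$ of at most $c$ draws to the blocks. Those that receive more than $c/4$ times their weight have total weight at most four. The others therefore have total weight at least one.

If $B\subseteq D_j$ is one of these others, then $m'(B)\le c4^{-j-1}<t(z)$ for every $z\in B$, so $m'(B)\eta(B)<1$. Also, $p(B)^2\ge4^{-j}M^2/400$. It follows that

$$\sum_Bp(B)^2e^{-m'(B)\eta(B)}\ge\frac{M^2}{400e}.$$

Since $m'$ was arbitrary, $V(c)\ge M^2/(400e)$. □
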